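\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\mathop{\text{sgn}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{\LARGE\bfseries When the random strategy is not optimal for symmetric
rendezvous search with a hidden matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider symmetric rendezvous games in which a matrix gives the
probability that two actions fail to meet, and each player's labels are
scrambled by a random element of a transitive group. In 2009, Weber found
that in one such game, played with tours of $K_4$, patterns of repeated
actions can beat independent random choice over four steps, but not over
three. This paper asks in which games random choice can be beaten, and how
many steps it takes. Random choice is optimal exactly when the matrix has
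constant row and column sums and some element of the group relabels it to be
positive semidefinite. On a vertex-transitive visibility graph it is either
optimal or beaten within four steps. For Weber's patterns, take a 0--1 matrix
with all row and column means $\delta$, on which random choice is not
optimal. The number of steps needed is 3 if $\delta>1/2$, is 4 if
$1/3\le\delta\le1/2$, and is always $O(1/\delta)$. For all sufficiently small
$\delta$ it is at most $\lceil1/\delta\rceil+1$, and this is sharp when
$1/\delta$ is an integer.
\end{abstract}

\section{The random strategy}

In symmetric rendezvous search with a hidden matrix, each of two players
chooses at every step an action from $X=\{1,\dots,N\}$. If player I takes $x$
and player II takes $y$, then they fail to meet with probability $B(x,y)$,
independently of other steps. They know $B$, but not how their own labels
correspond to its rows and columns: before play, each player's labels are
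permuted by an independent, uniformly chosen element of a transitive group
$G\le S_N$. They observe nothing until they meet, at step $T$. Both must
follow the same randomizing strategy, independently, and they wish to
minimize $ET$. After averaging over the labels, a strategy is simply a
$G$-invariant law on sequences of actions.

The \emph{random strategy} takes a fresh, uniformly chosen action at each
step. Let $\delta$ be the mean of the entries of $B$. We always assume
$0<\delta<1$. The random strategy gives $P(T>k)=\delta^k$ and
$ET=1/(1-\delta)$.

Anderson and Weber (1990) studied the game on $K_n$, in which the actions are
$n$ locations. The random strategy is optimal for $n=2$. For larger $n$ they
proposed that in each block of $n-1$ steps a player should either wait at
home or tour the other locations in random order. Weber (2012) proved this
optimal for $n=3$, and Weber (2009) improved on it for $n=4$. The improvement
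came from a second game of our type, whose actions are the six tours. He
described strategies by \emph{patterns}, such as $AABA$, that record only
which actions are repeats of which. This amounts to taking $G=S_N$. He
computed the matrices $P_k$ of probabilities that two patterns of length $k$
do not meet, and found that $P_2$ and $P_3$ are positive semidefinite, while
$P_4$ is not.

Cembrano, Fischer and Klimm (2026a) improved on Anderson--Weber for every
$n\ge4$, by correlating the first locations of three tours. They also
introduced rendezvous on a vertex-transitive \emph{visibility graph}, in
which players choose any vertices and meet if these are equal or adjacent,
and they beat the random strategy on certain graphs that have a suitable
partition into cliques. Anderson--Weber is now known not to be optimal even
asymptotically (Cembrano, Fischer and Klimm, 2026b; Du, 2026a), and Du
(2026b) has used a negative second variation to improve on the classical
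strategy for the circle.

These improvements are constructed for particular games. We ask in which
games Weber's negative eigenvalue appears at all, and why he had to wait
until the fourth step to see it. Let $k^*$ be the least $k$ for which some
strategy has $P(T>k)<\delta^k$, with $k^*=\infty$ if there is none. Call $B$
\emph{regular} if every row and column has mean $\delta$. Call a regular 0--1
matrix a \emph{block matrix} if no $2\times2$ submatrix contains exactly
three 1s. Equivalently, any two rows have equal or disjoint supports, so that
the rows and columns can be permuted to leave $1/\delta$ equal square blocks
of 1s along the diagonal. We identify permutations with their matrices.

\begin{theorem}\label{t1}
The random strategy minimizes $ET$ if and only if $B$ is regular and $Bg$ is
symmetric and positive semidefinite for some $g\in G$. When $B$ is a 0--1
matrix and $G=S_N$, this is so if and only if $B$ is a block matrix.
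\end{theorem}

\begin{theorem}\label{t2}
Let $\Gamma$ be a vertex-transitive visibility graph that is not complete.
Let $B$ be the adjacency matrix of its complement, and $G$ its automorphism
group. If the complement is a disjoint union of copies of some $K_{d,d}$,
then the random strategy is optimal. Otherwise $k^*\le4$. When $\Gamma$ is
the three-dimensional cube, $k^*=4$.
\end{theorem}

So four steps are enough for players who know the graph up to its symmetries.
Players who can use only patterns may need many more.

\begin{theorem}\label{t3}
Let $G=S_N$, and let $B$ be a regular 0--1 matrix that is not a block matrix.
Put $p=\lceil1/\delta\rceil$.
\begin{enumerate}
\item[(a)] If $\delta>1/2$ then $k^*=3$. If $1/3\le\delta\le1/2$ then $k^*=4$.
\item[(b)] For every $\delta$, $k^*\le 2p+16\log_2p+7$.
\item[(c)] There is an absolute constant $\delta_0>0$ such that $k^*\le p+1$
whenever $\delta\le\delta_0$.
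\item[(d)] For every integer $m\ge2$ there is such a matrix with $\delta=1/m$
and $k^*\ge m+1$.
\end{enumerate}
\end{theorem}

None of these bounds depends on $N$. For $\delta=1/m$ the worst case is
exactly $m+1$ when $m=3$ and when $m$ is a large integer. Weber's value,
$m=2$, is an exception, needing 4 steps rather than 3. We shall also see that
what he observed about $P_2$, $P_3$ and $P_4$ is true of the tours of $K_n$
for every $n\ge4$.

Some of our tools come from elsewhere. The forms below are close relatives of
the connection matrices of Freedman, Lov\'asz and Schrijver (2007) and
Szegedy (2007), and testing positivity on antisymmetrized vectors is familiar
in that subject. The test vector of Section~\ref{s5} is the usual one for
`$k$ distinct points in a set of $m$ points', with $m$ real, as in Deligne
(2007). Our work there is to find the sign of its value when $B$ is not a
block matrix.

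We start by putting Weber's eigenvalue test in general form. For
$u,v\in(\mathbb R^X)^{\otimes k}$ write
\[
\ip uv=u^\top B^{\otimes k}v,\qquad Q(u)=\ip uu .
\]
If $\mu$ is the law of the first $k$ actions, then $P(T>k)=Q(\mu)$. Weber's
$P_k$ is the matrix of $Q$ on the invariant vectors, in the basis of
patterns. Let $e_x$ be a unit vector, $\lambda=\one/N$ the uniform law, $J$
the matrix of 1s, and $W=B-\delta J$. A $k$--Markov strategy is one that
strings together independent copies of an invariant law on $k$ steps.

\begin{lemma}\label{l1}
If $B$ is not regular then $k^*=2$. If $B$ is regular, then $k^*$ is the
least $k$ such that $Q(u)<0$ for some $G$-invariant
$u\in(\mathbb R^X)^{\otimes k}$. Whenever $k^*$ is finite, some
$k^*$--Markov strategy has $P(T>t)\le\delta^t$ for all $t$, strictly for
$t\ge k^*$. Thus the random strategy is optimal if and only if $k^*=\infty$.
\end{lemma}

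To prove this, note that the first action is always uniform, since $G$ is
transitive. Suppose $B$ is not regular, and take
$\mu=\lambda^{\otimes2}+\epsilon(\lambda^{\otimes2}-N^{-1}\sum_xe_x^{\otimes2})$.
Then $Q(\mu)=\delta^2-\epsilon V+O(\epsilon^2)$, where $V>0$ is the variance
of the row means plus that of the column means. For small $\epsilon>0$,
repeating $\mu$ does what is required.

Suppose $B$ is regular. An invariant $u$ can be written uniquely as
$\sum_Su_S\otimes\lambda^{\otimes S^c}$, where $S\subseteq\{1,\dots,k\}$ and
each $u_S\in(\one^\perp)^{\otimes S}$ is invariant. Regularity removes the
cross terms, so
\[
Q(u)=\sum_S\delta^{k-|S|}Q(u_S).
\]
A probability vector has $u_\emptyset=1$. So $P(T>k)\ge\delta^k$ for as long
as $Q$ is nonnegative on invariant vectors of length at most $k$. At the
first $k$ for which this fails, there must be an invariant
$v\in(\one^\perp)^{\otimes k}$ with $Q(v)<0$. For small $\epsilon$,
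$\mu=\lambda^{\otimes k}+\epsilon v$ is a law under which any $k-1$ actions
are independent and uniform, and $Q(\mu)=\delta^k+\epsilon^2Q(v)$. Repeating
$\mu$ proves the lemma.

\section{When there is a strategy better than random}

We now prove Theorem~\ref{t1}. By Lemma~\ref{l1} we may assume that $B$ is
regular. Replacing $B$ by $Bg$ does not change $Q$ on invariant vectors. So
if $Bg\succeq0$, the random strategy is optimal.

Conversely, suppose that $Q$ is nonnegative on all invariant vectors. We may
assume $W\ne0$. A singular value decomposition provides vectors
$a_i,b_i\in\one^\perp$, $i=1,\dots,r$, with
\[
\sum_ia_ib_i^\top=W,\qquad
\sum_ia_ia_i^\top=(WW^\top)^{1/2}=:C_1,\qquad
\sum_ib_ib_i^\top=(W^\top W)^{1/2}=:C_2 .
\]
These three matrices have the same Frobenius norm, $\|W\|$. For $t>0$ and an
integer $\ell$, define the invariant vector
\[
u(a)=\sum_{g\in G}\ \bigotimes_{i=1}^r
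\bigl(\lambda+\sqrt{t\delta/\ell}\;ga_i\bigr)^{\otimes\ell},
\]
and define $u(b)$ in the same way. As $\ell\to\infty$,
\[
\delta^{-r\ell}\ip{u(a)}{u(b)}
=\sum_{g,h\in G}\prod_i\Bigl(1+\frac t\ell(ga_i)^\top W(hb_i)\Bigr)^\ell
\longrightarrow Z(W),
\]
where $Z(M)=\sum_{g,h}\exp\bigl(t\,\text{trace}(W^\top gMh^\top)\bigr)$. The
other three pairings are similar, and so $Q(u(a)-u(b))\ge0$ gives
\[
Z(C_1)+Z(C_2)\ge Z(W)+Z(W^\top)\ge\exp(t\|W\|^2).
\]
Letting $t\to\infty$, we find $i,g,h$ such that
$\text{trace}(W^\top gC_ih^\top)\ge\|W\|^2$. This is a case of equality in
the Cauchy--Schwarz inequality, so $gC_ih^\top=W$. Hence
$Bhg^\top=gC_ig^\top+\delta J\succeq0$.

Finally, a positive semidefinite 0--1 matrix with no zero row has 1s on its
diagonal. It is the Gram matrix of unit vectors of which any two are equal or
orthogonal, and so it is the matrix of an equivalence relation. Every block
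matrix can be put in this form by permuting its columns. This proves
Theorem~\ref{t1}.

\section{A strategy better than random on a visibility graph}

For a visibility graph, $B$ is symmetric and commutes with $G$, and we can
see the improvement much sooner. Let $d=\delta N$ and $C=|B|=(B^2)^{1/2}$.
Suppose that $k^*>4$. For $j\le4$ the matrix $B^{\otimes j}$ preserves the
space of invariant vectors and, by Lemma~\ref{l1}, is positive semidefinite
there. It therefore agrees on this space with
$|B^{\otimes j}|=C^{\otimes j}$. Evaluating both forms on the invariant
vector $\sum_xe_x^{\otimes j}$ gives
\[
\sum_{x,y}C(x,y)^j=\sum_{x,y}B(x,y)^j,\qquad j=2,3,4.
\]
It follows that
\[
\sum_{x,y}C(x,y)^2\bigl(1-C(x,y)\bigr)^2
=\sum_{x,y}B(x,y)^2\bigl(1-B(x,y)\bigr)^2=0 .
\]
So $C$ is a positive semidefinite 0--1 matrix, with $C\one=d\one$. It is the
matrix of an equivalence relation with classes of size $d$, and $B^2=C^2=dC$.
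Thus in the complement of $\Gamma$ any two neighbourhoods are equal or
disjoint. There are no loops, so the ends of an edge have disjoint
neighbourhoods, and these form the two sides of a component $K_{d,d}$.

Conversely, if all components are $K_{d,d}$, then exchanging the two sides of
each is an automorphism $g$ with $Bg\succeq0$, and Theorem~\ref{t1} applies.

The complement of the cube contains triangles, so for the cube $k^*\le4$.
Identify its vertices with $\mathbb Z_2^3$. Here $W(x,y)=\pm\frac12$ depends
only on $x+y$, and changes sign when $y$ is replaced by its antipode. So the
characters are eigenvectors of $W$, and those of even weight have eigenvalue
0. An invariant vector in $(\one^\perp)^{\otimes j}$ is a combination of
vectors $\chi_1\otimes\dots\otimes\chi_j$ in which the $\chi_i$ are
nontrivial characters with trivial product. For $j=1$ there are none. For
$j=2$ the eigenvalue is a square. For $j=3$ one of the characters has even
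weight, and the eigenvalue is 0. Hence $k^*=4$, which completes the proof of
Theorem~\ref{t2}.

\section{Patterns that are better than random}

From now on $G=S_N$ and $B$ is a regular 0--1 matrix. For measures $\rho$ on
the rows and $\rho'$ on the columns, let
\[
\Delta(\rho,\rho')=\sum_{x,x',y,y'}\rho_x\rho_{x'}\rho'_y\rho'_{y'}\,
\bigl(1-B(x,y)\bigr)B(x,y')B(x',y)B(x',y').
\]
Then $\Delta(\lambda,\lambda)>0$ unless $B$ is a block matrix. For a
partition $\alpha$ of the steps, let $e_\alpha$ be the law that uses one
action throughout each part, these actions being independent and uniform. The
$e_\alpha$ span the invariant vectors. Replacing each $e_x$ by $e_x-\lambda$
gives vectors $\bar e_\alpha$ that span the invariant vectors in
$(\one^\perp)^{\otimes k}$. Note that $\bar e_\alpha=0$ if $\alpha$ has a
part of size 1, and that $\ip{e_x-\lambda}{e_y-\lambda}=W(x,y)$.

\paragraph{Two, three and four steps.}
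Put $v=\delta(1-\delta)$. Over two steps, and again over three, there is just
one vector to try:
\[
Q(\bar e_{12})=EW^2=v,\qquad Q(\bar e_{123})=EW^3=v(1-2\delta).
\]
So $k^*=3$ if $\delta>1/2$, and $k^*\ge4$ otherwise. Over four steps we have
$z_0=\bar e_{1234}$ and
$z=\bar e_{12|34}+\bar e_{13|24}+\bar e_{14|23}$. By regularity,
\[
E\bigl[W(x,y)W(x,y')W(x',y)W(x',y')\bigr]
=\delta^3-\Delta(\lambda,\lambda)-\delta^4=\delta^2v-\Delta(\lambda,\lambda),
\]
and so
\[
Q(z_0)=v(1-3v),\qquad \ip{z_0}z=\ip z{z_0}=3v^2,\qquad
Q(z)=3v^2+6\delta^2v-6\Delta(\lambda,\lambda).
\]
Therefore
\begin{equation}\label{four}
Q\Bigl(z-\frac{3v}{1-3v}\,z_0\Bigr)
=\frac{3v\delta(1-2\delta)(1-3\delta)}{1-3v}-6\Delta(\lambda,\lambda).
\end{equation}
This is negative when $1/3\le\delta\le1/2$ and $B$ is not a block matrix,
which proves Theorem~\ref{t3}(a).

Let us apply this to tours on $K_n$. The players order the locations
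$2,3,\dots,n$ and $1,3,\dots,n$, and they meet if some location has the same
place in both orders. The matrix is regular, and a count of derangements
gives
\[
\delta=\frac n{n-1}\sum_{i=0}^n\frac{(-1)^i}{i!}\,.
\]
For $n=3$ it is a block matrix. For $n=4$ we have $\delta=1/2$ and
$\Delta(\lambda,\lambda)=1/27$, so \eqref{four} equals $-2/9$. This accounts
for Weber's negative eigenvalue. For $n\ge5$ we have $1/3<\delta<1/2$. Thus,
for every $n\ge4$, patterns of tours first beat random tours at exactly the
fourth tour.

\paragraph{Games that need many steps.}
Take a block matrix with $m$ blocks. The matrix $(\ip{e_\alpha}{e_\beta})$
does not depend on the size of the blocks. It is the ordinary Gram matrix of
the laws $e_\alpha$ on $m$ actions. For $k\le m$ these laws are linearly
independent, because every partition occurs as the pattern of some sequence.
So the Gram matrix is positive definite. Now choose a 1 in each of two
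blocks, at $(x,y)$ and $(x',y')$, and move these 1s to $(x,y')$ and $(x',y)$.
For large $N$ the result is regular and is not a block matrix. Each
$\ip{e_\alpha}{e_\beta}$ has changed by at most $4k/N^2$. So if $N$ is large
enough, $Q$ remains nonnegative for all $k\le m$. This proves
Theorem~\ref{t3}(d).

\paragraph{A bound for every $\delta$.}
Put $m=1/\delta$, which need not be an integer, and $\nu=m\lambda$. Under
$\nu$ the support of each row and each column has mass 1.

We first make a vector that detects submatrices with three 1s. Take $4s+2$
steps, $s\ge1$, and divide them into two halves, each consisting of a special
step and $s$ pairs of steps. Let $\mathcal F_i$ be the family of the $2^s$
sets that consist of the special step of half $i$ and one step from each of
its pairs. For a measure $\rho$, let $f_S(\rho)$ be the sum over $x,x'$ of
$\rho_x\rho_{x'}$ times the unit vector of the sequence that is $x$ on $S$
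and $x'$ elsewhere. Put
\[
\psi(\rho)=\sum_{S\in\mathcal F_1}f_S(\rho)-\sum_{S\in\mathcal F_2}f_S(\rho).
\]
Let $c$ be defined as $\Delta(\rho,\rho')$ is, but with $B(x,y)$ in place of
$1-B(x,y)$. Then $\ip{f_S(\rho)}{f_{S'}(\rho')}$ equals
$(\rho^\top B\rho')^2$ if $S=S'$. It equals $c$ if $S$ and $S'$ are different
members of one family, and $c+\Delta(\rho,\rho')$ if they belong to different
families. Hence
\begin{equation}\label{psi}
\ip{\psi(\rho)}{\psi(\rho')}
=2^{s+1}\bigl((\rho^\top B\rho')^2-c-2^s\Delta(\rho,\rho')\bigr).
\end{equation}

Now let $p=\lceil m\rceil\ge2$ and $s=\lceil4\log_2p\rceil$. For
$\mathbf x\in X^p$ put
\[
\rho_{\mathbf x}=\sum_ie_{x_i},\qquad
\omega_{\mathbf x}=\sum_{\sigma\in S_p}\sgn(\sigma)\,
e_{x_{\sigma(1)}}\otimes\dots\otimes e_{x_{\sigma(p)}},
\]
and consider the invariant vector, of length $2p+4s+3$,
\[
u=\sum_{\mathbf x}\omega_{\mathbf x}\otimes\omega_{\mathbf x}\otimes
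(\rho_{\mathbf x}-\nu)\otimes\psi(\rho_{\mathbf x}).
\]
Write $M$ for the $p\times p$ matrix $(B(x_i,y_j))$ and $|M|$ for its number
of 1s. Then
\[
Q(u)=\sum_{\mathbf x,\mathbf y}(p!\det M)^2\,\bigl(|M|-2p+m\bigr)\,
\ip{\psi(\rho_{\mathbf x})}{\psi(\rho_{\mathbf y})} .
\]
No term is positive, for the following reasons.
\begin{enumerate}
\item If $M$ is singular, the term is 0.
\item If $M$ is a permutation matrix, the second factor is $m-p\le0$ and the
third is $2^{s+1}(p^2-p)>0$.
\item Otherwise $|M|\ge p+1$, so the second factor is positive. Two rows of
$M$ overlap without being equal, so
$\Delta(\rho_{\mathbf x},\rho_{\mathbf y})\ge1$. Since $|M|^2<p^4\le2^s$, the
third factor is negative, and so is the term.
\end{enumerate}
The third case does occur. The singular values of $B$ are at most $\delta N$
and their squares sum to $\delta N^2$, so $B$ has rank at least $p$. A
$2\times2$ submatrix with three 1s is nonsingular, and a nonsingular
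submatrix can always be enlarged, one row and column at a time, up to the
rank. Thus $Q(u)<0$, which proves Theorem~\ref{t3}(b).

\section{The shortest patterns when $\delta$ is small}\label{s5}

It remains to remove the factor of 2, and this needs a closer calculation.
Suppose that $m$ is large, that $B$ is not a block matrix, and that
$k^*>\lceil m\rceil+1$. We show that $B$ must be exponentially close to a
block matrix. We then take a vector on which $Q$ vanishes for a block matrix,
and show that every kind of departure from block form makes $Q$ negative.

All masses and integrals refer to $\nu$. We write $O^*(f)$ for a quantity
bounded in absolute value by $e^{O(\sqrt m)}f$, with an absolute implied
constant, and $(t)_j=t(t-1)\cdots(t-j+1)$.

\paragraph{The matrix is close to block form.}
Applying \eqref{psi} to $\psi(\nu)$, with
$s=\lfloor(\lceil m\rceil-1)/4\rfloor$, gives
$\Delta(\nu,\nu)\le m^22^{-s}$. So $\gamma=\Delta(\nu,\nu)^{1/4}$ is positive
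and exponentially small in $m$. Let $B_x$ be the support of row $x$, and
$\theta(x,x')=\nu(B_x\cap B_{x'})$. Then
\[
\int\theta(x,x')\,dx'=1,\qquad \iint\theta(1-\theta)\,dx\,dx'=\gamma^4 .
\]
Call $x$ good if $\int\theta(1-\theta)\,dx'\le\gamma^2$. The other rows have
mass at most $\gamma^2$. If $x''$ is good, the rows $x'$ with
$\theta(x'',x')\ge1-\gamma$ have mass at least $1-\gamma\ge1/2$, and each of
them satisfies $|\theta(x,x')-\theta(x,x'')|\le\gamma$ for every $x$. So if
$x$ is also good, $\theta=\theta(x,x'')$ satisfies
$\theta(1-\theta)\le\gamma+2\gamma^2$, and lies within $4\gamma$ of 0 or 1.

Choose a maximal set of good rows $x_1,\dots,x_q$ whose overlaps $\theta$ are
at most $4\gamma$. We have $q\le m+1$, since $\lfloor m\rfloor+2$ such
supports would cover a mass exceeding $m$. Put each good row in a class $X_i$
such that its overlap with $x_i$ is at least $1-4\gamma$. Put each column in
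the class $Y_i$ of the first $B_{x_i}$ that contains it. Put any remaining
rows and columns in $X_1$ and $Y_1$. The mass of the remaining columns equals
the mass of the 1s in them, which is at most $4m\gamma+\gamma^2$. So $Y_i$
differs from $B_{x_i}$ by mass $O(m\gamma)$. If $B_0$ is the indicator of
$\bigcup_iX_i\times Y_i$, it follows that
\[
\eta:=\iint|B-B_0|=O(m^2\gamma).
\]
Write $\xi_i=\nu(X_i)$ and $\xi_i'=\nu(Y_i)$. For any choice of classes,
comparing the column sums and the row sums of $B$ and $B_0$ gives
$|\xi_i-1|\,\xi_i'\le\eta$ and $|\xi_i'-1|\,\xi_i\le\eta$. In particular, all
our classes have mass at least $1/2$.

Now choose the classes afresh, to minimize $\eta$ among partitions of the
rows and of the columns into $q$ classes of mass at least $1/2$. Then $\eta$
is exponentially small and
\[
|\xi_i-1|\le2\eta,\qquad|\xi_i'-1|\le2\eta,\qquad|m-q|<1 .
\]
Since $B$ is not a block matrix, $\eta>0$, and a single row or column has
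mass at most $\sqrt\eta$. So we are free to move it to another class. By
minimality, the deviation $d(x)=\int|B-B_0|(x,y)\,dy$ satisfies
\begin{equation}\label{dev}
d(x)\le2\bigl(1-\max_ja_j\bigr)+2\eta,\qquad\text{where }
a_j=\nu(B_x\cap Y_j),\quad\sum_ja_j=1 .
\end{equation}
The same holds for columns.

\paragraph{The test vector.}
Let $k=q+1$, so that $m<k\le\lceil m\rceil+1$. Define the invariant vector
\[
u(x_1,\dots,x_k)=\prod_{t=1}^k\bigl(\nu_{x_t}-\#\{t'<t:x_{t'}=x_t\}\bigr).
\]
We shall reach a contradiction by showing that $Q(u)<0$. We use two
descriptions of $u$, both valid for arbitrary point masses.

First, $u$ is symmetric in the steps, and summing the last action over a set
multiplies the preceding product by the mass of that set less the number of
earlier actions in it. So the sequences whose classes are prescribed, with
$n_i$ steps in $X_i$, have total weight $\prod_i(\xi_i)_{n_i}$. If all
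$\xi_i=1$, this is 1 when the classes are distinct and 0 otherwise.

Second, $(t)_j=\sum_{\sigma\in S_j}\sgn(\sigma)\,t^{\#\text{cycles}(\sigma)}$.
So $u$ is the signed sum, over $\sigma\in S_k$, of the measures that assign
one action to each cycle of $\sigma$ according to $\nu$. Let
$H=H_{\sigma\tau}$ be the simple bipartite graph that joins a cycle of
$\sigma$ to a cycle of $\tau$ when they share a step. Then
\begin{equation}\label{hom}
Q(u)=\sum_{\sigma,\tau\in S_k}\sgn(\sigma\tau)\int\prod_{\text{edges of }H}B,
\end{equation}
where we integrate over placements of the cycles of $\sigma$ on rows and of
the cycles of $\tau$ on columns.

We need two estimates. Let $c(H)$ be the number of components of $H$. Suppose
each edge carries a specified one of $B$ and $B_0$, and some vertices have
already been placed. Integrating the others along a spanning forest gives at
most
\begin{equation}\label{forest}
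(1+2\eta)^{2k}m^{c(H)}\le2k^{c(H)} .
\end{equation}
Next, $k^{c(H)}$ counts the words in $\{1,\dots,k\}^k$ that are fixed by both
$\sigma$ and $\tau$. Grouping words by the number $j$ of letters used,
\begin{align}
\sum_{\sigma,\tau}k^{c(H)}
&=k!\sum_{n_1+\dots+n_k=k}\ \prod_in_i!
\ \le\ k!\sum_{j=1}^k\binom kj\binom{k-1}{j-1}(k-j+1)!\notag\\
&\le k!^2\sum_{j\ge1}\frac{k^j}{j!\,(j-1)!}
\ \le\ k!^2\,ke^{2\sqrt k}=O^*(k!^2).\label{total}
\end{align}

Let $Q_0$ be the value of \eqref{hom} with $B_0$ in place of $B$. It is the
sum of $\prod_i(\xi_i)_{n_i}(\xi_i')_{n_i}$ over words in $\{1,\dots,q\}^k$.
Since $k>q$, each word has some $n_i\ge2$, and for such an $i$ both
$|(\xi_i)_{n_i}|$ and $|(\xi_i')_{n_i}|$ are at most $2\eta\,n_i!$. So
\eqref{total} gives $Q_0=O^*(\eta^2k!^2)$.

\paragraph{One defect at a time.}
Call a row or column \emph{heavy} if its deviation exceeds $\eta^{1/3}$. The
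heavy rows have mass at most $\eta^{2/3}$, as do the heavy columns. Call an
entry \emph{stray} if $B$ and $B_0$ differ there and neither its row nor its
column is heavy. A \emph{defect} of a placement of $H$ is a vertex placed on
a heavy row or column, or an edge placed on a stray entry.

Let $\Pi$ and $\Pi_0$ be the products of $B$ and of $B_0$ over the edges of
$H$. For a vertex or edge $D$, let $\Pi_D$ be the product that uses $B$ on
the edges at that vertex, or on that edge, and $B_0$ elsewhere. Then
\begin{equation}\label{rem}
\Pi-\Pi_0-\sum_{\text{defects }D}(\Pi_D-\Pi_0)
\end{equation}
vanishes unless there are at least two defects. The placements of two
specified defects have mass at most $\eta^{4/3}$. Indeed, two vertices give
at most $\eta^{2/3}\cdot\eta^{2/3}$, and two edges with a common end give at
most $\eta\cdot\eta^{1/3}$. Two disjoint edges give at most $\eta^2$, and a
vertex and an edge, which cannot be incident, give at most $\eta^{5/3}$. Now
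$H$ has at most $3k$ vertices and edges in all. Applying \eqref{forest} to
each product in \eqref{rem}, and summing by \eqref{total}, we obtain
\begin{equation}\label{lin}
Q(u)=\int_{\text{heavy rows}}L(x)+\int_{\text{heavy columns}}L(y)
+\iint_{\text{stray entries}}L(x,y)+O^*(\eta^{4/3}k!^2).
\end{equation}
Here $L(x)$ is the signed sum over $\sigma,\tau$, and over cycles $D$ of
$\sigma$, of the integral of $\Pi_D-\Pi_0$ with $D$ held at $x$ and the other
vertices unrestricted. We define $L(y)$ likewise, and $L(x,y)$ by holding an
edge $D$ at $(x,y)$.

In these sums each integral of $\Pi_D$ or $\Pi_0$ is a polynomial, with
nonnegative coefficients and degree at most $2k$, in the class masses and
(for a heavy row or column) the $a_j$. Replacing every class mass by 1, and
leaving the $a_j$ alone, multiplies it by $1+O(k\eta)$. By \eqref{forest} and
\eqref{total} this changes each $L$ by $O^*(\eta\,k!^2)$. After integration
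the change is absorbed by the error in \eqref{lin}. So we may calculate as
though every class had mass 1. Below, $\kappa_r=(-1)^{r-1}(r-1)!$ is the
signed number of ways to make a single cycle from $r$ given steps.

\paragraph{A heavy row.}
Suppose that the cycle held at $x$ occupies $r$ steps. By the first
description of $u$, the rows at the other steps must lie in distinct classes.
These form a set $U$ of size $k-r$, in any of $(k-r)!$ orders, and the
columns at those steps lie in the corresponding classes. The column in $Y_j$
falls inside $B_x$ with weight $a_j$ and outside it with weight $1-a_j$. If
$b$ of them fall inside, then the columns at the $r$ steps of the cycle,
which must all lie in $B_x$, have weight $(1-b)_r$. So the terms $\Pi_D$ sum
to
\[
k!\sum_{r=1}^k\frac{(-1)^{r-1}}r\sum_{|U|=k-r}E\bigl[(1-b_U)_r\bigr],
\]
where $b_U$ is a sum of independent Bernoulli variables with means $a_j$,
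$j\in U$. The term $r=1$ is $1-\sum_ja_j=0$. For $r\ge2$, $(1-b)_r$ vanishes
if $b\le1$ and has sign $(-1)^r$ otherwise. So no term is positive. The terms
$\Pi_0$ are given by the same formula with one $a_j$ equal to 1, and they sum
to 0. Keeping only $r=k-2$, and using \eqref{dev},
\begin{equation}\label{row}
\frac{L(x)}{k!}\le-(k-3)!\sum_{i<j}a_ia_j
\le-(k-3)!\,\frac{1-\max_ja_j}2\le-(k-3)!\,\frac{d(x)}8 .
\end{equation}
The same bound holds for a heavy column.

\paragraph{A stray entry.}
Let $x\in X_i$ and $y\in Y_j$. Then $(B-B_0)(x,y)$ is $+1$ if $i\ne j$ and
$-1$ if $i=j$. Suppose that the cycles held at $x$ and $y$ share $r\ge1$
steps. At a step belonging only to the first cycle, the column is in $Y_i$.
Columns outside the second cycle must lie in distinct classes, so there is at
most one such step. Similarly, at most one step belongs only to the second
cycle, and its row is in $X_j$. The steps outside both cycles carry distinct
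classes, avoiding $i$ if there is a step of the first kind and $j$ if there
is one of the second. Hence
\[
\frac{L(x,y)}{k!}=\pm\sum_{r\ge1}\frac1{r!}\left[
\kappa_r^2\binom q{k-r}+2\kappa_r\kappa_{r+1}\binom{q-1}{k-r-1}
+\kappa_{r+1}^2\binom{q'}{k-r-2}\right],
\]
with the plus sign and $q'=q-2$ if $i\ne j$, and the minus sign and $q'=q-1$
if $i=j$.

Put $A_n=\sum_{l=0}^n(n)_l$. Since $k=q+1$, the first two sums are
$\sum_{l=0}^q(q)_l/(l+1)$ and $-2A_{q-1}$. The third is $A_{q-1}-1$ if $i=j$.
If $i\ne j$ it is $\sum_l(l+1)(q-2)_l=A_{q-1}-A_{q-2}$, because
$(l+1)(q-2)_l=(q-1)_{l+1}-(q-2)_{l+1}$. Therefore
\[
\frac{L(x,y)}{k!}=
\begin{cases}-R,& i=j,\\ R+1-A_{q-2},& i\ne j,\end{cases}
\]
where
\begin{align*}
R=\sum_{l=1}^q\frac{(q)_l}{l+1}-A_{q-1}
&=(q-1)!\sum_{l=0}^{q-1}\frac{l-1}{l!\,(q+1-l)}\\
&=-\frac1q+\frac{(q-1)!}q\sum_{l=0}^{q-1}\frac{(l-1)^2}{l!\,(q+1-l)}\,.
\end{align*}
In the last line we used $\frac1{q+1-l}=\frac1q+\frac{l-1}{q(q+1-l)}$ and
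$\sum_{l<q}(l-1)/l!=-1/(q-1)!$. The final sum is at least $1/(q+1)$, and it
is $O(1/q)$ because $1/(q+1-l)\le(l+1)/(q+1)$. So $R$ is of exact order
$(q-3)!$, whereas $A_{q-2}\ge(q-2)!$. In both cases, for large $q$,
\begin{equation}\label{entry}
L(x,y)\le-c_0\,k!\,(k-4)!
\end{equation}
with an absolute constant $c_0$, which we may take in $(0,1/8]$.

Every entry at which $B$ and $B_0$ differ is stray, or lies in a heavy row or
column. So \eqref{lin}, \eqref{row} and \eqref{entry} give
\[
\frac{Q(u)}{k!^2}\le-\frac{c_0\,\eta}{k^4}+O^*(\eta^{4/3}).
\]
Since $\eta$ is positive and exponentially small in $m$, this is negative
once $m$ exceeds an absolute constant. By Lemma~\ref{l1},
$k^*\le k\le\lceil m\rceil+1$. This contradiction proves
Theorem~\ref{t3}(c).\medskip

We have not estimated $\delta_0$. We conjecture that the bound
$\lceil1/\delta\rceil+1$ holds for every $\delta\ne1/2$, but between
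$\delta_0$ and $1/3$ we have proved only the weaker bound in
Theorem~\ref{t3}(b). The savings made by our strategies can be very small, as
Weber's was, and they give no new numerical bound for the game on $K_n$. How
large the saving can be, in a game that is not solved by random choice, is a
further question.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, E. J. and Weber, R. R. (1990). The rendezvous problem on
discrete locations. \emph{J. Appl. Probab.} 27, 839--851.
\item Cembrano, J., Fischer, F. and Klimm, M. (2026a). Faster symmetric
rendezvous I: finitely many locations. arXiv:2604.02058.
\item Cembrano, J., Fischer, F. and Klimm, M. (2026b). Faster symmetric
rendezvous II: asymptotics. arXiv:2612.13935.
\item Deligne, P. (2007). La cat\'egorie des repr\'esentations du groupe
sym\'etrique $S_t$, lorsque $t$ n'est pas un entier naturel. In
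\emph{Algebraic Groups and Homogeneous Spaces}, Tata Institute, 209--273.
\item Du, D. (2026a). Anderson--Weber is not asymptotically optimal for
symmetric rendezvous on complete graphs. arXiv:2612.11388.
\item Du, D. (2026b). COHATO is not optimal for symmetric rendezvous search
on the circle. arXiv:2612.02909.
\item Freedman, M., Lov\'asz, L. and Schrijver, A. (2007). Reflection
positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer.
Math. Soc.} 20, 37--51.
\item Szegedy, B. (2007). Edge coloring models and reflection positivity.
\emph{J. Amer. Math. Soc.} 20, 969--988.
\item Weber, R. (2009). The Anderson--Weber strategy is not optimal for
symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\item Weber, R. (2012). Optimal symmetric rendezvous search on three
locations. \emph{Math. Oper. Res.} 37, 111--122.
\end{list}

\end{document}
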